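```latex
\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}
\title{Monotonicity of the high-temperature crossover for determinants,\\ infinitely divisible noise and Bernoulli pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The high-temperature convolution $\oplus_c$ joins the classical convolution ($c=0$) to the free one ($c=\infty$). We ask whether it does so monotonically. For arbitrary compactly supported summands, the log-determinant of the sum, at any real point outside the sum of their convex hulls, is non-decreasing in $c$. This follows from an exact minimax formula. In two settings we prove that $\int f$ is non-increasing whenever $f^{(4)}\geq0$, a condition that cannot be weakened: the sum of two two-point laws, and a compactly supported law perturbed by infinitely divisible noise with bounded jumps and fixed L\'evy data. At every finite size, the same monotonicity holds in the Dyson index $\beta\in[0,\infty]$ for the mean spectrum after any sequence of isotropic rank-one updates. We also show that $\oplus_c$ preserves the convex orders of all degrees between compactly supported laws. The fourth-order comparison for two arbitrary summands remains open.
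\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a sum of two matrices depends on how far they are from commuting. This note is about the direction of that dependence.

{\bf Classical and free convolution -}
Let $\mu$ and $\nu$ be compactly supported laws. The first three moments of $\mu\ast\nu$ and $\mu\boxplus\nu$ agree, and the fourth is larger in the commutative case. Hein\"avaara \cite{Hein26} recently extended this observation to
\begin{equation}\label{eq:hein}
\int f\,\dd(\mu\boxplus\nu)\leq\int f\,\dd(\mu\ast\nu)\quad\text{if } f^{(4)}\geq0 .
\end{equation}
For $k\geq1$, write $\alpha\preceq_k\alpha'$ if $\int f\dd\alpha\leq\int f\dd\alpha'$ for every $f\in C^k(\R)$ whose $k$-th derivative is non-negative and grows at most polynomially. Thus $\preceq_1$ is the stochastic order, $\preceq_2$ is the convex order, and Eq.~\eqref{eq:hein} concerns $\preceq_4$. Soong \cite{Soong} proved that free convolution preserves these orders.

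{\bf The high-temperature convolution -}
The two convolutions are joined by a family $\oplus_c$, which arises from $\beta$-ensembles of size $N$ when $N\beta/2\to c$ \cite{MP,BGCG}. For $0<c<\infty$, let $D$ be a Dirichlet process with parameter $c\mu$. If $\mu=\sum w_i\delta_{x_i}$, this is the random measure $\sum D_i\delta_{x_i}$ with $(D_i)\sim\mathrm{Dir}(cw_1,cw_2,\dots)$. The law $\pi_\mu$ of $X_\mu:=\int x\,\dd D$ is the Markov--Krein transform of $\mu$. Let $I_\mu$ be the convex hull of the support of $\mu$, and set
\[
\Delta_\mu(z):=\exp\int\log|z-x|\,\dd\mu(x) .
\]
This is the normalized determinant $|\det(z-\mathbf{A})|^{1/N}$ of a matrix with spectrum $\mu$. We use three known facts about compactly supported laws.

\begin{enumerate}
\item The Markov--Krein relation \cite{Kerov,LR}: for real $z\notin I_\mu$,
\begin{equation}\label{eq:MK}
\E\,|z-X_\mu|^{-c}=\Delta_\mu(z)^{-c}.
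\end{equation}
\item Positivity \cite{Mergny26}: let $X_\mu,X_\nu$ be independent. Then $X_\mu+X_\nu$ is distributed as the transform of a unique probability law $\mu\oplus_c\nu$, which is carried by $I_\mu+I_\nu$. If $\mu,\nu$ are carried by $[0,1]$, then $X_\mu X_\nu$ is distributed as the transform of a probability law on $[0,1]$.
\item Cumulants \cite{MP,BGCG}: let $\kappa^{(c)}_k(\mu)$ be the $k$-th classical cumulant of $X_\mu$ multiplied by $(c+1)_{k-1}/(k-1)!$, where $(a)_k$ is the rising factorial. It is additive under $\oplus_c$. It equals the moment $m_k(\mu)$ plus a combination of products of at least two lower moments. The coefficients are continuous in $c\in[0,\infty]$, and give the classical and free cumulants at the endpoints. For $k\leq3$ they do not depend on $c$.
\end{enumerate}
We set $\oplus_0=\ast$ and $\oplus_\infty=\boxplus$.

{\bf The question of monotonicity -}
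In Ref.~\cite{Mergny22}, Mergny interprets $c$ as a degree of non-commutativity, and computes $\sigma_c:=\mu\oplus_c\mu$ for $\mu=\frac12(\delta_{-1/2}+\delta_{1/2})$. This family goes from a binomial law to the arcsine law. Its moments
\begin{equation}\label{eq:mom}
m_4=\frac{4+3c}{8(c+1)},\qquad m_6=\frac{8+5c}{16(c+1)}
\end{equation}
both decrease with $c$. This suggests that Eq.~\eqref{eq:hein} compares the two ends of a monotone path.

At finite $c$, it is known that $X_\mu$ decreases in the convex order \cite{LP}, but this property does not pass through the inverse Markov--Krein transform. We know of no earlier general comparison of $\mu\oplus_c\nu$ at two finite values of $c$. Below we obtain one for all compactly supported summands and a restricted class of test functions. We obtain another for the optimal class of test functions and restricted summands.

\section{Main results}

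{\bf Determinants of arbitrary sums -}
For $z>\max(I_\mu+I_\nu)$, define on $I_\mu\times I_\nu$ the function
\[
K(x,y):=\frac{\Delta_\mu(z-y)\,\Delta_\nu(z-x)}{z-x-y},
\]
which does not depend on $c$, and the probability measure
\begin{equation}\label{eq:gibbs}
P_z(\dd x,\dd y):=\frac{\pi_\mu(\dd x)\,\pi_\nu(\dd y)}{Z_c\,(z-x-y)^{c}} .
\end{equation}
By Eq.~\eqref{eq:MK}, $Z_c=\Delta_{\mu\oplus_c\nu}(z)^{-c}$.

\smallskip
\noindent{\bf Theorem 1.} {\it Let $\mu,\nu$ be compactly supported, $z>\max(I_\mu+I_\nu)$ and $0<c<\infty$. Then
\begin{equation}\label{eq:minimax}
\Delta_{\mu\oplus_c\nu}(z)=\max_{Q}\,\min_{x\in I_\mu}\,\|K(x,\cdot)\|_{L^c(Q)},
\end{equation}
where $Q$ runs over the probability laws on $I_\nu$. Moreover
\begin{equation}\label{eq:info}
c^2\,\partial_c\log\Delta_{\mu\oplus_c\nu}(z)=\mathcal{I}(P_z),
\end{equation}
where $\mathcal{I}(P_z)$ is the mutual information between the two coordinates of $P_z$.

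Let $\rho_c=\mu_1\oplus_c\dots\oplus_c\mu_n$ with compactly supported $\mu_i$, and let $J=\sum_i I_{\mu_i}$. For real $z\notin J$, $\Delta_{\rho_c}(z)$ is non-decreasing in $c\in[0,\infty]$. It is strictly increasing if two of the $\mu_i$ are not point masses. Consequently $\int f\dd\rho_c$ is non-increasing whenever $f\in C^4(J)$ and
\begin{equation}\label{eq:class}
f^{(4)}(x)=\int_{\R\setminus J}\frac{\dd\omega(z)}{(z-x)^4}
\end{equation}
for a positive measure $\omega$.}

\smallskip
For summands carried by $(0,\infty)$, this class contains $x\log x$. The von Neumann entropy of the sum is therefore non-decreasing in $c$. A different variational formula, for the free case, is due to Arizmendi and Johnston \cite{AJ}.

{\bf Preservation of the convex orders -}
The next result extends Soong's theorem to every $c$.

\smallskip
\noindent{\bf Theorem 2.} {\it Let $\mu,\mu',\nu$ be compactly supported, $k\geq1$ and $c\in[0,\infty]$. If $\mu\preceq_k\mu'$, then $\mu\oplus_c\nu\preceq_k\mu'\oplus_c\nu$.}

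\smallskip
{\bf Fourth-order comparison at finite size -}
For $\mathbf{x}\in\R^N$, $t\in\R$ and a probability vector $\mathbf{D}$, let $\Lambda(\mathbf{x};t,\mathbf{D})$ be the list of roots of
\begin{equation}\label{eq:secular}
\prod_{i=1}^N(z-x_i)\Big(1-t\sum_{i=1}^N\frac{D_i}{z-x_i}\Big).
\end{equation}
They are the eigenvalues of $\mathrm{Diag}(\mathbf{x})+t\mathbf{v}\mathbf{v}^*$ when $|v_i|^2=D_i$. A \emph{$\beta$-update} of strength $t$ applies this map with fresh weights $\mathbf{D}\sim\mathrm{Dir}(\beta/2,\dots,\beta/2)$, in the spirit of Ref.~\cite{FR}.

For $\beta=1,2,4$, successive updates give the spectrum of $\mathrm{Diag}(\mathbf{x})+\sum_jt_j\mathbf{v}_j\mathbf{v}_j^*$, with independent uniform unit vectors that are real, complex or quaternionic. For $\beta=0$, $\mathbf{D}$ is a uniformly chosen vertex of the simplex, and all matrices commute. For $\beta=\infty$, $D_i=1/N$, and the update is the finite free convolution \cite{MSS} with $z^{N-1}(z-t)$.

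\smallskip
\noindent{\bf Theorem 3.} {\it Let $\mathbf{x}\in\R^N$ and $t_1,\dots,t_n\in\R$. Let $\boldsymbol{\lambda}$ be the spectrum obtained from $\mathbf{x}$ by $\beta$-updates of strengths $t_1,\dots,t_n$. If $f\in C^4(\R)$ and $f^{(4)}\geq0$, then $\E\sum_if(\lambda_i)$ is non-increasing in $\beta\in[0,\infty]$.}

\smallskip
For these sums, the commutative, real, complex, quaternionic and finite free models are thus totally ordered.

{\bf Fourth-order comparison at high temperature -}
Let $\eta$ be a finite positive measure with compact support, possibly zero. Let $\gamma_c$ be the centered law with
\begin{equation}\label{eq:ID}
\kappa_k^{(c)}(\gamma_c)=\int t^{k-2}\dd\eta(t),\qquad k\geq2 .
\end{equation}
At $c=0$ this is the general centered infinitely divisible law with bounded jumps. At $c=\infty$ it is the free counterpart of that law \cite{BP}. For compactly supported $\alpha$, we denote by $\alpha\oplus_c\gamma_c$ the law whose cumulants are the sums of those of $\alpha$ and $\gamma_c$. The proof below shows that these laws exist and are determined by their moments.

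\smallskip
\noindent{\bf Theorem 4.} {\it Suppose that either

(i) $\alpha_c=\mu$ is a fixed compactly supported law, or

(ii) $\alpha_c=\mu\oplus_c\nu$, where $\mu$ and $\nu$ are two-point laws.

\noindent Then, for every $\eta$ as above and $0\leq c\leq c'\leq\infty$,
\begin{equation}\label{eq:main}
\alpha_{c'}\oplus_{c'}\gamma_{c'}\ \preceq_4\ \alpha_c\oplus_c\gamma_c .
\end{equation}
The condition $f^{(4)}\geq0$ is optimal in case (i), in case (ii), and in Theorem~3 for each $N\geq2$. That is, a test function for which the comparison always holds must satisfy it.}

\smallskip
Case (ii) with $\eta=0$ shows that the whole family $\sigma_c$ of Ref.~\cite{Mergny22} decreases for $\preceq_4$. Case (i) with $\mu=\eta=\delta_0$ shows the same for the $c$-Gaussian law $g_c$ of unit variance, which goes from the normal law to the semicircle \cite{ABG}.

Write $\varepsilon=\frac12(\delta_{-1}+\delta_1)$, and $a\alpha$ for the dilation of a law $\alpha$ by $a$.

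\smallskip
\noindent{\bf Corollary.} {\it For $c\in[0,\infty]$ and real $r\geq3$,
\begin{equation}\label{eq:khin}
\sup\int|x|^r\,\dd(a_1\varepsilon\oplus_c\dots\oplus_ca_n\varepsilon)=\int|x|^r\dd g_c ,
\end{equation}
where the supremum is over $n$ and $\sum a_i^2=1$. This optimal Khintchine constant is non-increasing in $c$.}

\section{Derivation of the results}

We take $c$ and $c'$ finite and positive unless stated otherwise. The endpoints follow from the continuity of moments in $c$.

{\bf Two remarks on test functions -}
Let $\alpha,\alpha'$ have a finite exponential moment and the same moments up to order $k-1$. Taylor's formula gives
\begin{equation}\label{eq:w}
\begin{aligned}
&\int f\,\dd(\alpha'-\alpha)=\int f^{(k)}(y)\,w(y)\,\dd y,\\
&w(y):=\int\frac{(x-y)_+^{k-1}}{(k-1)!}\,\dd(\alpha'-\alpha)(x).
\end{aligned}
\end{equation}
The function $w$ vanishes outside any interval carrying both laws. It decays exponentially, so polynomials are dense in $L^2(|w|\dd y)$. If $\int S^2w\geq0$ for all real polynomials $S$, then $w\geq0$ almost everywhere. For such laws it is therefore enough to test $\preceq_k$ on polynomials.

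Next, on $[-L,L]$ every $f\in C^4$ can be written as
\begin{equation}\label{eq:cubic}
f(x)=\text{cubic}+\frac1{12}\int_{-L}^L|x-y|^3f^{(4)}(y)\,\dd y .
\end{equation}
It follows that, for $f^{(4)}\geq0$ and real $a,b$,
\begin{equation}\label{eq:pair}
\epsilon\mapsto f(a+b\sqrt\epsilon)+f(a-b\sqrt\epsilon)\ \text{ is convex}
\end{equation}
on $[0,\infty)$. Indeed, a cubic gives an affine function of $\epsilon$. For $f=|x|^3$ and $b=1$, the derivative equals $6|a|$ up to $\epsilon=a^2$, and then equals the increasing function $3\epsilon^{1/2}+3a^2\epsilon^{-1/2}$.

{\bf Computing the determinant -}
The marginals of $P_z$ are
\begin{align*}
P^1_c(\dd x)&=Z_c^{-1}\Delta_\nu(z-x)^{-c}\pi_\mu(\dd x),\\
P^2_c(\dd y)&=Z_c^{-1}\Delta_\mu(z-y)^{-c}\pi_\nu(\dd y).
\end{align*}
By Eq.~\eqref{eq:MK}, for all $x\in I_\mu$ and $y\in I_\nu$,
\begin{equation}\label{eq:equalizer}
\int K(x,\cdot)^c\,\dd P_c^2=\frac1{Z_c}=\int K(\cdot,y)^c\,\dd P_c^1 .
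\end{equation}
The second identity shows that $\min_x\int K(x,\cdot)^c\dd Q\leq1/Z_c$ for every $Q$. The first shows that $Q=P_c^2$ attains this bound. This proves Eq.~\eqref{eq:minimax}.

Using one identity at $c$ and the other at $c'$, we get
\[
\frac1{Z_{c'}}-\frac1{Z_c}=\iint(K^{c'}-K^c)\,\dd P^1_{c'}\,\dd P^2_c .
\]
Now $K$ is continuous and positive, and $P^1_{c'}$ is weakly continuous in $c'$. Hence $\partial_cZ_c^{-1}=\iint K^c\log K\,\dd P_c^1\dd P_c^2$. The density of $P_z$ with respect to $P^1_c\otimes P^2_c$ is $Z_cK^c$, so
\[
c^2\partial_c\Big(-\frac{\log Z_c}{c}\Big)=\int\log(Z_cK^c)\,\dd P_z=\mathcal{I}(P_z).
\]
This is Eq.~\eqref{eq:info}. If neither $\mu$ nor $\nu$ is a point mass, the same is true of $\pi_\mu$ and $\pi_\nu$. The function $(z-x-y)^{-c}$ does not factorize on any $2\times2$ grid, so in that case $\mathcal{I}(P_z)>0$.

For $n$ summands we argue by induction. If there are two non-degenerate laws, we place them first. Let $\theta_c$ be the sum of the first $n-1$ laws. For $z>\max J$,
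\[
\Delta_{\theta_c\oplus_c\mu_n}(z)\leq\Delta_{\theta_{c'}\oplus_c\mu_n}(z)\leq\Delta_{\theta_{c'}\oplus_{c'}\mu_n}(z).
\]
The first inequality comes from the induction hypothesis and
\begin{equation}\label{eq:avg}
\Delta_{\alpha\oplus_c\nu}(z)^{-c}=\E\,\Delta_\alpha(z-X_\nu)^{-c},
\end{equation}
which also preserves strictness. The second is the case of two summands. Reflection handles $z<\min J$.

Finally, take $w$ as in Eq.~\eqref{eq:w} for $\rho_c-\rho_{c'}$ and $k=4$. We have just shown that $\int w(x)(z-x)^{-4}\dd x\geq0$ for $z\notin J$. Integrating against $\omega$ completes the proof of Theorem~1.

{\bf Random subordination -}
For a law $D$ on a compact interval $I$, set
\[
G_D(u)=\int\frac{\dd D(x)}{u-x},\qquad H_D(u)=u-\frac1{G_D(u)} .
\]
The function $H_D$ is analytic off $I$, including at infinity. It has non-positive imaginary part in the upper half-plane, and it maps $\R\setminus I$ into $I$.

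Let $D$ be a Dirichlet process with parameter $c\mu$, and let $u>\max I_\mu$. Apply Eq.~\eqref{eq:MK} to the image of $\mu$ under $x\mapsto1/(u-x)$. For $|\tau|<u-\max I_\mu$ this gives
\begin{equation}\label{eq:euler}
\E\,(1-\tau G_D(u))^{-c}=\frac{\Delta_\mu(u)^c}{\Delta_\mu(u-\tau)^c}.
\end{equation}
By Eq.~\eqref{eq:MK} again, the right side is the mean of $(1-\tau/(u-x))^{-c}$ under the law
\begin{equation}\label{eq:tilt}
\Delta_\mu(u)^c(u-x)^{-c}\,\pi_\mu(\dd x).
\end{equation}
Comparing powers of $\tau$ shows that $H_D(u)$ has the law \eqref{eq:tilt}. This is a form of the Euler transformation of Dirichlet averages \cite{Carlson}.

Take independent Dirichlet processes $D_j$ and $D'_j$ with parameters $c\mu$ and $c\nu$. Fix $Y_0\in I_\nu$ and set
\begin{equation}\label{eq:chain}
X_j=H_{D_j}(z-Y_{j-1}),\qquad Y_j=H_{D'_j}(z-X_j).
\end{equation}
This is the subordination iteration of Belinschi and Bercovici \cite{BB}, with both laws resampled at each step.

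For real $z>\max(I_\mu+I_\nu)$, Eq.~\eqref{eq:tilt} shows that the chain draws alternately from the two conditional laws of $P_z$. The transition density of $Y_j$ with respect to $P_c^2$ is bounded below. By Doeblin's theorem, the law of $Y_j$ converges to $P_c^2$.

Now view $Y_j$ as a function of $z$. Fix $x\in\R$, and let $J'$ be the sum of $I_\nu$ and the convex hull of $I_\mu\cup\{x\}$. By induction, $Y_j$ is analytic off $J'$ and at infinity. It has non-positive imaginary part in the upper half-plane, and maps $\R\setminus J'$ into $I_\nu$. Hence $1/(z-x-Y_j(z))$ is the Stieltjes transform of a probability law on $J'$.

For $\mathbf{e}$ uniform on the simplex we have
\[
\prod_{i=1}^k(z-s_i)^{-1}=\E\Big(z-\sum_ie_is_i\Big)^{-k}.
\]
So $\E(z-x-Y_j)^{-k}$ is an average of $(z-s)^{-k}$ over $s\in J'$, with weights independent of $z$. Let $j\to\infty$. By weak compactness, there is a probability law $\Xi_{k,x}$ on $J'$ such that, for all large real $z$,
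\begin{equation}\label{eq:kernel}
\int\frac{P_c^2(\dd y)}{(z-x-y)^k}=\int\frac{\Xi_{k,x}(\dd s)}{(z-s)^k}.
\end{equation}

For a polynomial $f$, the integral $\int f\dd(\mu\oplus_c\nu)$ is a polynomial $\Psi$ in the moments of $\mu$ and $\nu$. Define its gradient with respect to $\mu$ by
\[
f_\mu(x):=\sum_{l\geq1}\frac{\partial\Psi}{\partial m_l(\mu)}\,x^l .
\]
By Eq.~\eqref{eq:avg}, the derivative of $-\log\Delta_{\mu\oplus_c\nu}(z)$ in the direction $\delta_x-\mu$ equals $-\int\log(z-x-y)P_c^2(\dd y)$, up to a term independent of $x$. Differentiate $k$ times in $x$, apply Eq.~\eqref{eq:kernel}, and compare powers of $1/z$. The result is
\begin{equation}\label{eq:grad}
f_\mu^{(k)}(x)=\int f^{(k)}\,\dd\Xi_{k,x}.
\end{equation}
With $\bar f:=\int_0^1f_{(1-s)\mu+s\mu'}\,\dd s$, we have
\begin{equation}\label{eq:mean}
\int f\,\dd(\mu'\oplus_c\nu-\mu\oplus_c\nu)=\int\bar f\,\dd(\mu'-\mu).
\end{equation}
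By Eq.~\eqref{eq:grad}, $f^{(k)}\geq0$ implies $\bar f^{(k)}\geq0$. This proves Theorem~2.

{\bf Convexity along pencils of polynomials -}
A symmetric function $F$ on $\R^N$ can be viewed as a function of a monic real-rooted polynomial of degree $N$. Call a continuous $F$ \emph{pencil-convex} if
\[
\epsilon\mapsto F(\chi-\epsilon\psi)\ \text{ is convex on }[0,\infty)
\]
whenever $\chi$ is monic of degree $N$, $\deg\psi\leq N-2$, and $\chi-\epsilon\psi$ is real-rooted for all $\epsilon\geq0$.

\smallskip
\noindent{\bf Lemma 1.} {\it Let $f^{(4)}\geq0$. Let $F(\mathbf{x})$ be the mean of $\sum_if(\lambda_i)$ after $r\geq0$ updates of $\mathbf{x}$, with fixed strengths and independent, exchangeable weight vectors. Then $F$ is pencil-convex.}

\smallskip
The proof uses two theorems.

The first is the Lax conjecture \cite{HV,LPR}. Let $R(z,u,s)$ be a real homogeneous polynomial with $R(1,0,0)=1$, real-rooted in $z$ for all real $u,s$. Then $R=\det(z-u\mathbf{M}-s\mathbf{M}')$ for some real symmetric matrices $\mathbf{M},\mathbf{M}'$.

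The second is due to Hein\"avaara \cite{Hein23}. For any real symmetric $\mathbf{M},\mathbf{M}'$ there is a positive measure $m$ on $\R^2$ such that, for all real $s$,
\begin{equation}\label{eq:schatten}
\Tr|\mathbf{M}+s\mathbf{M}'|^3=\int|a+sb|^3\,\dd m(a,b).
\end{equation}

For general $\beta$ the updates are not sums of fixed matrices, because each is made in the current eigenbasis. We recover a polynomial by multiplying over all labelings of the eigenvalues. Fix the weight vectors $\mathbf{D}^1,\dots,\mathbf{D}^r$. Set $R_r(z;\mathbf{x},u)=\prod_i(z-x_i)$ and, going backwards,
\[
R_{j-1}(z;\mathbf{x},u)=\prod_{\varpi\in\mathsf{S}(N)}R_j\big(z;\Lambda(\mathbf{x};ut_j,\varpi\mathbf{D}^j),u\big),
\]
where $\varpi$ permutes the weights. The $k$-th elementary symmetric function of $\Lambda(\mathbf{x};ut,\mathbf{D})$ is a form of degree $k$ in $(\mathbf{x},u)$. By induction, each $R_j$ is a homogeneous polynomial, symmetric in $\mathbf{x}$, monic in $z$, and real-rooted for real $\mathbf{x},u$. By exchangeability, the sum of $f$ over the roots of $R_0(\cdot\,;\mathbf{x},1)$ has mean $(N!)^rF(\mathbf{x})$.

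Now substitute for $\mathbf{x}$ the roots in $y$ of
\[
u^N\chi(y/u)-s^2u^{N-2}\psi(y/u).
\]
They are real for $u\neq0$ by assumption, and for $u=0$ by continuity. Their $k$-th elementary symmetric function is a form of degree $k$ in $(u,s)$. So $R_0$ becomes a polynomial $R(z,u,s)$ to which the first theorem applies. At $u=1$, the sum of $f$ over its roots is $\Tr f(\mathbf{M}+s\mathbf{M}')$, and this is even in $s$.

On a bounded range of $s$, decompose $f$ by Eq.~\eqref{eq:cubic}. The cubic contributes an even polynomial of degree at most three in $s$, which is affine in $\epsilon=s^2$. For the term $|x-y|^3$, apply Eq.~\eqref{eq:schatten} to $\mathbf{M}-y$ and average over $\pm s$. The result is convex in $\epsilon$ by Eq.~\eqref{eq:pair}. Averaging over the weights proves Lemma~1.

{\bf Comparing one update -}
The second ingredient is a choice of coordinates on the simplex in which every coordinate line lies on a pencil of the above kind.

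\smallskip
\noindent{\bf Lemma 2.} {\it Let $F$ be pencil-convex, $w_i>0$ and $\mathbf{D}\sim\mathrm{Dir}(cw_1,\dots,cw_N)$. For all $\mathbf{x}$ and $t$, $\E F(\Lambda(\mathbf{x};t,\mathbf{D}))$ is non-increasing in $c$.}

\smallskip
Reflection preserves pencil-convexity, so we may assume $t<0$. By relabeling and continuity, we may also assume $x_1>\dots>x_N$. The variables
\[
B_j=\frac{D_j}{D_1+\dots+D_j},\qquad 2\leq j\leq N,
\]
determine $\mathbf{D}$. They are independent, with laws $\mathrm{Beta}(cw_j,c\sum_{i<j}w_i)$.

The law $\mathrm{Beta}(ca,cb)$ decreases with $c$ for $\preceq_2$. Indeed, its mean is fixed, and the ratio of the densities at $c'$ and $c$ is proportional to the unimodal function $(B^a(1-B)^b)^{c'-c}$. So the densities cross exactly twice. It remains to prove that $F(\Lambda)$ is convex in each $B_j$ separately.

Fix the other variables in $(0,1)$ and write $B=B_j$. The weights $D_i$ with $i>j$ are then fixed. The others are $D_j=SB$ and $D_i=S(1-B)e_i$ for $i<j$, where $S$ and the $e_i$ are fixed and positive, with $\sum_{i<j}e_i=1$. So the polynomial $\chi_B$ of Eq.~\eqref{eq:secular} is affine in $B$, and
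\begin{align*}
\psi&:=-\partial_B\chi_B=tS\,r(z)\prod_i(z-x_i),\\
r(z)&:=\frac1{z-x_j}-\sum_{i<j}\frac{e_i}{z-x_i}.
\end{align*}
Since $r(z)=O(z^{-2})$, we have $\deg\psi\leq N-2$.

For $0<B<1$, the roots of $\chi_B$ satisfy $G_D(\lambda_i)=1/t<0$ and
\[
x_1>\lambda_1>x_2>\dots>x_N>\lambda_N .
\]
At a root $\lambda<x_j$,
\[
r(\lambda)=\sum_{i<j}\frac{e_i\,(x_j-x_i)}{(\lambda-x_j)(\lambda-x_i)}<0 .
\]
At a root $\lambda>x_j$, the terms of $G_D(\lambda)$ with $i\geq j$ are positive. Since $G_D(\lambda)<0$, we get $\sum_{i<j}e_i/(\lambda-x_i)<0$, and hence $r(\lambda)>0$. As $G_D'<0$, the residues in
\[
\frac{\psi(z)}{\chi_B(z)}=\sum_i\frac{b_i}{z-\lambda_i},\qquad b_i=-\frac{S\,r(\lambda_i)}{G_D'(\lambda_i)},
\]
are positive for $i<j$ and negative for $i\geq j$.

For $\epsilon>0$, the function $1-\epsilon\psi/\chi_B$ therefore has a zero above $\lambda_1$ and a zero below $\lambda_N$. It also has one in each of the $N-2$ gaps whose two residues have the same sign. Thus $\chi_B-\epsilon\psi=\chi_{B+\epsilon}$ is real-rooted for all $\epsilon\geq0$. By pencil-convexity, $F$ is convex in $B_j$ on $[B,1]$. Letting $B\to0$ proves Lemma~2.

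To prove Theorem~3, raise $\beta$ to $\beta'$ in one update at a time. Condition on the spectrum before that update. By Lemma~1, the later updates turn $\sum f(\lambda_i)$ into a pencil-convex function. By Lemma~2, its mean does not increase. The values $\beta=0$ and $\beta=\infty$ follow by weak continuity.

{\bf Comparing two-point laws -}
We now prove case (ii) of Theorem~4 with $\eta=0$. After translating the laws and possibly exchanging them,
\[
\mu=(1-p)\delta_0+p\delta_a,\qquad\nu=(1-p')\delta_0+p'\delta_b,
\]
where $a,b$ have any sign and $p$ is the smallest of the four weights. Thus $p\leq p'\leq1-p$.

Let $B\sim\mathrm{Beta}(cp,c-cp)$ and $B'\sim\mathrm{Beta}(cp',c-cp')$ be independent. Expanding in $\zeta$ gives
\begin{align*}
\mathcal{F}(\zeta)&:={}_2F_1(cp,cp';c;\zeta)\\
&=\E(1-\zeta B')^{-cp}=\E(1-\zeta BB')^{-c}.
\end{align*}
By the multiplicative part of the positivity theorem,
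\begin{equation}\label{eq:jacobi}
\log\mathcal{F}(\zeta)=-c\int_0^1\log(1-\zeta x)\,\dd\varrho(x)
\end{equation}
for a positive measure $\varrho$. Since $\mathcal{F}(\zeta)\geq(1-\zeta)^{-cp}$ for $\zeta<0$, letting $\zeta\to-\infty$ gives $\varrho((0,1])\leq p$. We adjust the atom at $0$ so that $\varrho$ has mass $p$.

Let $D'$ be a Dirichlet process with parameter $c\nu$. Eqs.~\eqref{eq:avg} and \eqref{eq:tilt} give, for large $z$,
\begin{align*}
\frac{\Delta_\nu(z)^{c}}{\Delta_{\mu\oplus_c\nu}(z)^{c}}&=\E(1-aG_{D'}(z))^{-cp}\\
&=\Big(\frac{z}{z-a}\Big)^{cp}\mathcal{F}\Big(\frac{ab}{(z-a)(z-b)}\Big).
\end{align*}
Inserting Eq.~\eqref{eq:jacobi}, we obtain
\begin{multline*}
\int f\,\dd(\mu\oplus_c\nu)=(1-p-p')f(0)\\
+(p'-p)f(b)+\int\tilde f\,\dd\varrho ,
\end{multline*}
where $\tilde f(x)$ is the sum of $f$ over the two roots of $(z-a)(z-b)=abx$. These roots have a fixed sum and a non-negative discriminant that is affine in $x$. If $f$ is a polynomial with $f^{(4)}\geq0$, then $\tilde f$ is a polynomial, convex on $[0,1]$ by Eq.~\eqref{eq:pair}. It thus suffices to show that $\varrho$ decreases with $c$ in the convex order.

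Put $h=1/c$ and $T=h\zeta\mathcal{F}'/\mathcal{F}=\sum_{n\geq1}m_n(\varrho)\zeta^n$. The hypergeometric equation reads
\[
h\zeta T'+(1-h)T+T^2=\zeta\big[h\zeta T'+(T+p)(T+p')\big].
\]
In particular $m_1(\varrho)=pp'$. Set $v(x)=x(1-x)$ and $\ell(x)=p'-p-(1-2p)x$, and let square brackets denote divided differences. The coefficient of $\zeta^n$ in this equation is the case $\varphi=x^{n-1}$ of
\begin{equation}\label{eq:loop}
\int(hv\varphi'+\ell\varphi)\,\dd\varrho+\iint(v\varphi)[x,y]\,\dd\varrho\,\dd\varrho=0 .
\end{equation}
So Eq.~\eqref{eq:loop} holds for every polynomial $\varphi$.

Let $\hat\varrho$ and $\hat h<h$ correspond to $c'>c$, and put $\bar\varrho=\varrho+\hat\varrho$. Subtracting the two equations gives
\begin{equation}\label{eq:diff}
-\int\mathcal{A}\varphi\,\dd(\varrho-\hat\varrho)=(h-\hat h)\int v\varphi'\,\dd\hat\varrho,
\end{equation}
where
\[
\mathcal{A}\varphi(x):=hv\varphi'+\ell\varphi+\int(v\varphi)[x,y]\,\dd\bar\varrho(y).
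\]
The second derivative of $\mathcal{A}\varphi$ depends only on $g=\varphi'$. The Leibniz rule for divided differences and $\bar\varrho([0,1])=2p$ give $(\mathcal{A}\varphi)''=\mathcal{L}g-2(1+h)g$, with
\begin{multline*}
\mathcal{L}g(x)=hvg''+(2hv'+\ell)g'\\
+\int\big(2v(y)\varphi[x,x,x,y]+(1-x-y)g'(x)\big)\dd\bar\varrho(y).
\end{multline*}

We claim that $\mathcal{L}g(x)\geq0$ at any point $x$ where $g$ attains its minimum on $[0,1]$. There, either $g'(x)=0$ or $x\in\{0,1\}$. In both cases the integrand equals
\[
\frac{2v(y)}{(y-x)^3}\int_x^y\big(g(s)-g(x)\big)\dd s\geq0
\]
for $y\neq x$, and is non-negative at $y=x$ by continuity. At an interior minimum the other terms reduce to $hvg''\geq0$. At an endpoint, $v=0$ and $(2hv'+\ell)g'\geq0$, because $\ell(0)\geq0\geq\ell(1)$. This proves the claim.

It follows that $2(1+h)g-\mathcal{L}g\geq0$ on $[0,1]$ implies $g\geq0$ there. The operator $2(1+h)-\mathcal{L}$ is therefore injective on polynomials. It does not raise degrees, so it is bijective. Given a convex polynomial $\tilde f$, we can thus solve $-(\mathcal{A}\varphi)''=\tilde f''$, and the solution has $\varphi'\geq0$ on $[0,1]$. Since $\varrho$ and $\hat\varrho$ have the same mass and first moment, Eq.~\eqref{eq:diff} gives $\int\tilde f\,\dd(\varrho-\hat\varrho)\geq0$, as required.

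{\bf Adding the noise -}
In both cases of Theorem~4 we now know that $\alpha_{c'}\preceq_4\alpha_c$. Let $\Pi$ be a finite positive measure with compact support, and for large $n$ set
\[
\nu_n=\Big(1-\frac{\Pi(\R)}n\Big)\delta_0+\frac\Pi n .
\]
Then $n\kappa_k^{(c)}(\nu_n)\to m_k(\Pi)$, and
\[
\E X_{\nu_n}^k=\frac{c\,(k-1)!}{(c)_k}\,\frac{m_k(\Pi)}n+O(n^{-2}).
\]
Let $\alpha$ be compactly supported and let $D$ have parameter $c\alpha$. Average Eq.~\eqref{eq:euler} over $\tau=X_{\nu_n}$ and use Eq.~\eqref{eq:avg}. Coefficient by coefficient in $1/z$,
\begin{multline*}
\log\frac{\Delta_{\alpha\oplus_c\nu_n}(z)}{\Delta_\alpha(z)}\\
=\frac1n\int\E\log(1-tG_D(z))\,\dd\Pi(t)+O(n^{-2}).
\end{multline*}
So for a polynomial $g$,
\begin{equation}\label{eq:gen}
\int g\,\dd(\alpha\oplus_c\nu_n-\alpha)=\frac{\mathcal{G}_c(\alpha,g)}n+O(n^{-2}),
\end{equation}
where, for finitely supported $\alpha=\sum w_i\delta_{x_i}$,
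\[
\mathcal{G}_c(\alpha,g)=\int\E\sum_i\big(g(\lambda_i)-g(x_i)\big)\,\dd\Pi(t)
\]
with $\boldsymbol{\lambda}=\Lambda(\mathbf{x};t,\mathbf{D})$ and $\mathbf{D}\sim\mathrm{Dir}(cw_1,cw_2,\dots)$.

If $g^{(4)}\geq0$, Lemma~1 with $r=0$ and Lemma~2 give $\mathcal{G}_{c'}(\alpha,g)\leq\mathcal{G}_c(\alpha,g)$. The left side of Eq.~\eqref{eq:gen} is a polynomial in $1/n$ and in the moments of $\alpha$. Hence this inequality extends to all compactly supported $\alpha$. For the same reason, the error term is uniform when the moments of $\alpha$, and the degree and coefficients of $g$, stay bounded.

Fix a polynomial $f$ with $f^{(4)}\geq0$. For $0\leq j\leq n$, define
\[
\theta_j=\alpha_{c'}\oplus_{c'}\nu_n^{\oplus_{c'}j},\qquad
S_j=\int f\,\dd\big(\theta_j\oplus_c\nu_n^{\oplus_c(n-j)}\big).
\]
The cumulants of each order, and so the moments, of all these laws are bounded uniformly in $j$ and $n$. By Eqs.~\eqref{eq:grad} and \eqref{eq:mean},
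\[
S_j-S_{j+1}=\int\bar f_j\,\dd(\theta_j\oplus_c\nu_n-\theta_j\oplus_{c'}\nu_n),
\]
where $\bar f_j$ has bounded degree and coefficients, and $\bar f_j^{(4)}\geq0$. Eq.~\eqref{eq:gen} gives $S_j-S_{j+1}\geq-Cn^{-2}$. Summing over $j$ and then using Theorem~2,
\[
S_n-\frac Cn\leq S_0\leq\int f\,\dd\big(\alpha_c\oplus_c\nu_n^{\oplus_cn}\big).
\]
As $n\to\infty$, this becomes the inequality \eqref{eq:main} for polynomials, for the noise with cumulants $m_k(\Pi)$. A translation centers the noise.

For general $\eta$, let $\eta_\delta$ be obtained by moving the mass of $(-\delta,\delta)$ to $\delta$. Take $\Pi=t^{-2}\eta_\delta$ and let $\delta\to0$. The centered cumulants converge to those of Eq.~\eqref{eq:ID}. So the inequality holds for polynomials, and by continuity for all $0\leq c\leq c'\leq\infty$.

The moment sequences involved are limits of moment sequences of probability laws, so they belong to probability laws. By the inequality just proved, their even moments are bounded by those at $c=0$. That classical law has exponential moments. Hence all the laws have exponential moments and are determined by their moments. The remark after Eq.~\eqref{eq:w} now gives Eq.~\eqref{eq:main}.

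{\bf Optimality and the Corollary -}
Each of the three settings is invariant under the maps $x\mapsto x_0+\delta x$. Each also contains a family with strictly decreasing fourth moment. In case (i), $m_4(g_c)=2+1/(c+1)$. In case (ii), use Eq.~\eqref{eq:mom}. At finite size, make one update of a non-constant $\mathbf{x}$ with $t\neq0$. Then $\E\sum\lambda_i^4$ depends on $\beta$ only through the strictly decreasing term $2t^2\E(\sum D_ix_i)^2$.

Take two members of such a family. Their function $w$ in Eq.~\eqref{eq:w} is non-negative and has positive integral. If $f$ satisfies the comparison for all their affine images, then
\[
\int f^{(4)}(x_0+\delta y)\,w(y)\,\dd y\geq0 .
\]
Letting $\delta\to0$ gives $f^{(4)}(x_0)\geq0$. This completes the proof of Theorem~4.

For the Corollary we follow Eaton's classical argument \cite{Eaton}. By Eq.~\eqref{eq:pair} and Jensen's inequality, $\varepsilon\preceq_4\alpha$ for every symmetric, compactly supported $\alpha$ of unit variance. Take $\alpha=s_l:=(l^{-1/2}\varepsilon)^{\oplus_cl}$. Theorem~2 gives
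\[
a_1\varepsilon\oplus_c\dots\oplus_ca_n\varepsilon\ \preceq_4\ a_1s_l\oplus_c\dots\oplus_ca_ns_l .
\]
As $l\to\infty$, the cumulants of the right side converge to those of $g_c$. So the left side is dominated by $g_c$ for $\preceq_4$. For $r\geq3$, the mollifications of $|x|^r$ have a non-negative fourth derivative, which gives the upper bound in Eq.~\eqref{eq:khin}. The laws $s_l$ attain it in the limit. Monotonicity in $c$ follows from Theorem~4.

\section{Conclusion}

For all compactly supported summands, determinants outside the sum of the convex hulls are non-decreasing along the high-temperature crossover. For infinitely divisible noise with bounded jumps and for pairs of two-point laws, the statistics that always decrease are exactly those with a non-negative fourth derivative. This covers the passag
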